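# Dimension-Independent Kronecker Rank for a Class of Elliptic Dirichlet Problems with Unstructured Polynomial Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study coercive second order Dirichlet problems on $(0,1)^d$ whose coefficients are polynomials of degree at most $m$, with no assumption on their rank, sparsity or pattern of interaction. The coefficients are bounded in the maximum norm on the scale of the Laplacian, the diffusion matrix in an entrywise sense. The right-hand side is a bounded polynomial of degree at most $m$ times a tensor product function. Either the factors of this function are regular, or the diagonal entries of the diffusion matrix coincide.

We prove that the solution can be approximated in the energy norm, with error $\varepsilon$ relative to the size of the data, by a sum of $(2/\varepsilon)^C$ tensor product functions, where $C$ does not depend on $d$. For small perturbations of the Laplacian and $m\ge2$, the worst-case number of terms is $\varepsilon^{-2(m-1)}$ up to logarithmic factors. For holomorphic data that obey the same bounds in a fixed complex maximum-norm neighbourhood of the cube, it is $\exp(\Theta(\log^2(1/\varepsilon)))$.

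**Key words:** Kronecker rank, high-dimensional elliptic equations, variable coefficients, Bohnenblust–Hille inequality

## 1 INTRODUCTION

A general function of $d$ variables, resolved by $n$ unknowns per direction, is described by $n^d$ numbers. A linear combination of $r$ *tensor functions* $v_1\otimes\cdots\otimes v_d$, with real univariate factors $v_i$, needs only about $dnr$. The smallest possible $r$ is the Kronecker (or canonical) rank, for short the *rank*.

For the Poisson equation with a tensor right-hand side, Grasedyck [12] showed that rank $\mathcal O(\log^2(1/\varepsilon))$ suffices for accuracy $\varepsilon$. The reason is algebraic: the exponential of a Kronecker sum is a Kronecker product. A single coefficient that couples two variables destroys this identity.

Here we allow every coefficient to couple all variables. On $\Omega=(0,1)^d$ we seek $u\in H_0^1(\Omega)$ with

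$$Au:=-\sum_{i,j=1}^d\partial_i(a_{ij}\partial_ju)+\sum_{i=1}^d\beta_i\partial_iu+cu=g\,b,\qquad b=\bigotimes_{i=1}^db_i. \tag{1}$$

All data are real. We write $\|\cdot\|$ for the $L^2$ norm, $\|\cdot\|_\infty$ for the maximum norm on $\overline\Omega$, and $\|\cdot\|_2$ for the spectral norm. For some $K\ge2$ we assume

$$[A]_\infty:=\Big\|\big(\|a_{ij}\|_\infty\big)_{i,j}\Big\|_2+\Big(\frac1d\sum_i\|\beta_i\|_\infty^2\Big)^{1/2}+\frac{\|c\|_\infty}{d}\le K,\qquad\|g\|_\infty\le K, \tag{2}$$

$$\langle Av,v\rangle\ge K^{-1}\|\nabla v\|^2\qquad\text{for all real }v\in H_0^1(\Omega). \tag{3}$$

The scaling in (2) is that of the Poincaré inequality $\|\nabla v\|\ge\pi\sqrt d\,\|v\|$. Each $\beta_i$ may be of order one, and $c$ may be of order $d$. The first term is bounded, e.g., if the numbers $\|a_{ij}\|_\infty$ have bounded row and column sums. Bounding this term asks more than bounding $\|a(x)\|_2$.

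Let $\phi_j(x)=\sqrt2\sin(j\pi x)$. We call $v\in L^2(0,1)$ *regular* if

$$\sum_{j\ge1}j^{9/2}\langle v,\phi_j\rangle^2\le K^2\|v\|^2.$$

Examples are $\sin(\pi x)$ and $x(1-x)$. We require one of two conditions:

- **(R)** All $b_i$ are regular.
- **(E)** $a_{11}=\dots=a_{dd}$. Here the $b_i\in L^2(0,1)$ are arbitrary.

For $0<\varepsilon\le1$, let $r(\varepsilon)$ be the least rank of a function $\tilde u\in H_0^1(\Omega)$ with

$$\|\nabla(u-\tilde u)\|\le\varepsilon\,d^{-1/2}\|b\|. \tag{4}$$

The factor $d^{-1/2}\|b\|$ is the scale of the a priori bound $\|\nabla u\|\le K^2d^{-1/2}\|b\|$. Under (R) with $g=1$, testing (1) with $b$ gives a converse bound, so that (4) is a relative error estimate up to a constant depending on $K$.

Our main result is the following. If (2), (3) and one of (R), (E) hold, and $a_{ij},\beta_i,c,g$ are polynomials of total degree at most $m$, then

$$r(\varepsilon)\le(2/\varepsilon)^{C},\qquad C=C(m,K),\qquad\text{for every dimension }d.$$

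The proof works with averages of *modulated tensors* $\Pi v$, where $v$ is a tensor function and $\Pi$ is a product of bounded polynomials. After a review of earlier results in Section 2, we proceed as follows.

Section 3 shows that modulated tensors can be compressed at a rate that depends neither on $d$ nor on the number of factors of $\Pi$.

Section 4 shows that the preconditioned operator is bounded, uniformly in $d$, on the space they generate. Section 5 combines these two facts to prove the main theorem.

Section 6 treats holomorphic data, and shows that the theorem fails if both (R) and (E) are dropped. Section 7 contains lower bounds.

Throughout, constants $C$ are independent of $d$ and $\varepsilon$.

## 2 PREVIOUS WORKS

Three lines of work are closest to ours.

1. *Kronecker sums.* The exponential sums of [12] apply when $A$ is a sum of operators that each act on one variable. Dahmen, DeVore, Grasedyck and Süli [6] developed a regularity and complexity theory for this class. For smooth data without tensor structure, [12, Section 6.2] resorts to interpolation, at a cost exponential in $d$.

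2. *Rank growth in an iteration.* Kressner and Uschmajew [14] obtain algebraic singular value decay for well-conditioned operators of bounded rank across a splitting of the variables. Gelß, Matera, Schneider and Uschmajew [11] obtain faster decay in the tensor train format for nearest neighbour systems with bounded mode sizes. For (1) the rank of the operator can be a power of $d$, and counting ranks in an iteration leads to bounds of the form $d^{\mathcal O(\log(1/\varepsilon))}$ at best. The complexity bounds for the adaptive solver in [1] take low rank approximability of $u$ as a hypothesis.

3. *Barron spaces.* For equations on $\mathbb R^d$ with Barron coefficients, Chen, Lu and Lu [5] obtain networks of size $(d/\varepsilon)^{\mathcal O(\log(1/\varepsilon))}$. Chen, Huang, Yang and Zhou [4] obtain dimension-independent sizes under smallness assumptions. Following an atomic norm through a preconditioned iteration, as we do, is the strategy of [5]. Our assumptions do not provide an $\ell^1$ bound on expansion coefficients: in the examples of Section 7, their $\ell^1$ norm exceeds the maximum norm by a factor of order $d^{(m-1)/2}$.

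A single bounded polynomial of low degree is known to have sparse approximants of dimension-independent size; see [9, 10] for the Boolean cube. In [10] this is derived from an inequality of Bohnenblust–Hille type [3]. The exponent of $1/\varepsilon$ is proportional to the degree there, so a product of $\log(1/\varepsilon)$ factors would cost $\exp(\mathcal O(\log^2(1/\varepsilon)))$ terms. Lemma 1 adapts the classical mixed-norm argument to remove this loss.

We use two published inequalities for polynomials $Q$ of degree at most $n$ in any number of complex variables. With norms taken on the torus with normalised measure, and $\widehat Q$ denoting the coefficients,

$$\|Q\|_{L^2}\le2^{n/2}\|Q\|_{L^1},\qquad\|\widehat Q\|_{\ell^{2n/(n+1)}}\le C^n\|Q\|_{L^\infty}. \tag{5}$$

The first is due to Bayart [2]. The second, with an absolute constant $C$, is proved in [8]. Both are stated there for homogeneous polynomials, and the general case follows by homogenising with one more variable.

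## 3 PRODUCTS OF BOUNDED POLYNOMIALS

Let $\mathcal H$ be the Hilbert space of power series in $z\in\mathbb C^d$ in which the monomials are orthonormal. Its tensor functions are the products of univariate series with real coefficients. In $\mathcal H$ and in $L^2(\Omega)$ we allow complex linear combinations of tensor functions. When a real function is approximated, taking the real part increases neither the rank nor the error.

Let $\sigma_r(F)$ be the distance from $F$ to the elements of rank at most $r$. We call $F$ *$p$-compressible* if

$$\sigma_r(F)\le(r+1)^{-1/p}\qquad\text{for all }r\ge0.$$

The closed convex hull of the $p$-compressible elements of $L^2(\Omega)$ is denoted by $\mathcal C_p$.

**Lemma 1** *For $m\ge2$ there is $\Lambda=\Lambda(m)\ge1$ with the following property. Every finite product of polynomials of degree at most $m$, each bounded by $1/\Lambda$ on the unit polydisc, is $2(m-1)$-compressible in $\mathcal H$.*

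**Proof:** The empty product is trivial. Let $F=P_1\cdots P_k$ with $k\ge1$ and $|P_j|\le1$ on the unit polydisc. It suffices to show

$$\sigma_r(F)\le\Lambda^k(r+1)^{-1/(2(m-1))}.$$

Homogenise $P_j$ to degree $m$, polarise, and set the additional variables equal to one. This gives a function $T_j(z^1,\dots,z^m)$ that is affine in each block $z^l\in\mathbb C^d$ and satisfies $T_j(z,\dots,z)=P_j(z)$. By the polarisation formula, $|T_j|\le m^m/m!\le e^m$ on the unit polydisc. We use the same $m$ blocks for all $k$ factors, and expand with respect to one block:

$$T:=\prod_{j=1}^kT_j=\sum_\alpha(z^l)^\alpha\,T_{l,\alpha}.$$

Here $T_{l,\alpha}$ is a polynomial of degree at most $mk$ in the other blocks.

Fix the other blocks on the torus. The $\ell^1$ norm of the coefficients of an affine function equals its maximum on the torus, and this norm is submultiplicative. Hence $\sum_\alpha|T_{l,\alpha}|\le e^{mk}$ pointwise. Integration and the first inequality in (5) give

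$$\sum_\alpha\|T_{l,\alpha}\|_{L^2}\le M:=(\sqrt2\,e)^{mk}.$$

For an integer $L\ge0$, let $I_l$ contain the $L$ indices $\alpha$ with the largest norms. The squares of the remaining norms sum to at most $M^2/(L+1)$. Let $T'$ consist of those monomials of $T$ whose exponent in block $l$ lies in $I_l$ for all $l\le m-1$. By orthogonality,

$$\|T-T'\|_{L^2}^2\le(m-1)M^2/(L+1).$$

Put $F'(z)=T'(z,\dots,z)$. A monomial of degree at most $mk$ in $z$ arises from at most $m^{mk}$ monomials in the $m$ blocks. The Cauchy–Schwarz inequality therefore yields

$$\|F-F'\|_{\mathcal H}^2\le m^{mk}(m-1)M^2/(L+1). \tag{6}$$

It remains to count ranks. The function $T'$ is a sum of at most $L^{m-1}$ terms. Each is a monomial in $(z^1,\dots,z^{m-1})$, with exponent $\alpha$ say, times the corresponding Taylor coefficient of $T$, which is a polynomial in $z^m$.

This coefficient is a limit of difference quotients that use at most $2^{|\alpha|}\le2^{(m-1)k}$ values of $(z^1,\dots,z^{m-1})$. At each such value, $T$ is a product of $k$ affine functions of $z^m$. An affine function $\ell_1+\mathrm i\ell_2$, where $\ell_1,\ell_2$ have real coefficients, is the limit as $h\to0$ of

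$$h^{-1}(e^{h\ell_1}-1)+\mathrm ih^{-1}(e^{h\ell_2}-1),$$

which has rank at most three. All these limits are uniform on the polydisc. Thus $F'$ is a limit of elements of rank at most $3^{mk}L^{m-1}$.

Given $r$, choose the largest $L$ with $3^{mk}L^{m-1}\le r$. Then $3^{mk}(L+1)^{m-1}\ge r+1$, and (6) gives the claim. ■

The next Lemma passes from $\mathcal H$ to $L^2(\Omega)$ with an arbitrary tensor weight, without losing a factor per variable.

**Lemma 2** *Let $v$ be a tensor function with $\|v\|\le1$. Let $\varphi:[0,1]\to[-1,1]$ be continuous and act componentwise on $\Omega$. Let $F$ be a polynomial such that $F_y(z):=F(\varphi(y)+4z)$ is $p$-compressible in $\mathcal H$ for every $y\in\Omega$. Then $v\cdot(F\circ\varphi)\in\mathcal C_p$.*

**Proof:** We may assume $\|v_i\|=1$ for all $i$. Put $\zeta(x)=(\varphi(x)-\varphi(y_i))/4$, so that $|\zeta|\le1/2$. For a univariate series $h=\sum h_nz^n$ define

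$$J_{i,y_i}h:=v_i\cdot\Big(h_0+h\circ\zeta-\int_0^1h(\zeta(x))\,v_i(x)^2\,\mathrm dx\Big).$$

The centred part is orthogonal to $v_i$. Therefore

$$\|J_{i,y_i}h\|^2\le|h_0|^2+\sup_{|z|\le1/2}|h(z)-h_0|^2\le|h_0|^2+\tfrac13\sum_{n\ge1}|h_n|^2.$$

Hence $J_y=\bigotimes_iJ_{i,y_i}$ is a contraction from $\mathcal H$ to $L^2(\Omega)$ that maps tensor functions to tensor functions. So $J_yF_y$ is $p$-compressible. Finally,

$$v\cdot(F\circ\varphi)=\int_\Omega J_yF_y\;v(y)^2\,\mathrm dy.$$

For $d=1$ this holds because the first and third terms in the definition of $J$ cancel on average. For general $d$ it follows for monomials by taking products, and then by linearity. ■

Convex combinations cost only a logarithmic factor. The argument is Maurey's sampling [15] in multilevel form [13].

**Lemma 3** *Let $p\ge2$, $w\in\mathcal C_p$ and $0<\tau\le1$. There is $\tilde w$ with $\|w-\tilde w\|\le\tau$ and rank at most $C(6/\tau)^p\log^2(2/\tau)$, where $C$ is absolute.*

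**Proof:** Up to an error $\tau/3$, $w$ is the expectation of a random $p$-compressible function $Z$ with finitely many values. Put $Z_0=0$ and $L=\lceil\log_2(3/\tau)\rceil$. For $1\le l\le L$ choose $Z_l$ of rank at most $2^{pl}$ with $\|Z-Z_l\|\le2^{-l}$.

Replace each $\mathbb E(Z_l-Z_{l-1})$ by the mean of $9L4^{L-l}$ samples, all independent. Since $\|Z_l-Z_{l-1}\|\le3\cdot2^{-l}$, the sum of these means has variance at most $4^{-L}$. Some realisation is therefore within $\tau/3+2\cdot2^{-L}\le\tau$ of $w$. Its rank is at most $\sum_l18L4^{L-l}2^{pl}\le18L^22^{pL}$. ■

## 4 INVERSE OF THE LAPLACIAN ON MODULATED TENSORS

We fix one of the cases (R), (E). In this section, constants depend only on $K$ unless stated otherwise.

### 4.1 One Variable

Let $Q_n$, $n\ge0$, be the orthogonal projection onto the span of the $\phi_j$ with $2^n\le j<2^{n+1}$. Put $\|v\|_{(s)}=\sum_n2^{sn}\|Q_nv\|$. We assign to a real $v\in L^2(0,1)$ the *cost*

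$$N(v):=\begin{cases}\|v\|&\text{in case (E), or if }v\text{ is regular},\\ \|v\|_{(0)}&\text{otherwise}.\end{cases}$$

The cost is absolutely homogeneous and at least $\|v\|$. It need not be a norm. The $\ell^1$ sum over dyadic blocks makes second derivatives of the heat flow integrable in time, as in the maximal regularity theory of Da Prato and Grisvard [7].

**Lemma 4** *Let $0<N(v)<\infty$, and let $v_t$ solve the Dirichlet heat equation on $(0,1)$ with initial value $v$.*

*(a) For real $\psi\in C^1[0,1]$ we have $N(\psi v)\le C\|\psi\|_{C^1}N(v)$.*

*(b) There is a positive function $\nu\in C[0,\infty)\cap C^1(0,\infty)$ with $\nu(0)=N(v)$ and $-\dot\nu=\gamma^2\nu$, where $\gamma(t)\ge1$, such that for $t>0$*

$$N(v_t)\le\nu,\qquad N(v_t')\le C\gamma\nu,\qquad\text{and in case (R)}\quad N(v_t'')\le C\gamma^2\nu.$$

The first inequality in (b) will be used $d$ times, so it matters that it has no constant.

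**Proof:** In case (E), (a) is clear. For (b) take $\nu=\|v_t\|$. The energy identity gives $\gamma=\|v_t'\|/\|v_t\|\ge\pi$.

Consider case (R). A regular function satisfies $\|v\|_{(2)}\le CK\|v\|$ by the Cauchy–Schwarz inequality. Hence $N\le\|\cdot\|_{(0)}\le CN$.

Multiplication by $\psi$ is bounded on $H_0^1(0,1)$. This gives $\|Q_n\psi Q_l\|\le C\|\psi\|_{C^1}2^{-|n-l|}$ for $n\ge l$, and taking adjoints gives it for $n<l$. Summation over $n$ proves (a).

Next, $\|Q_n\partial Q_l\|\le2\pi\,2^{\min(n,l)}$ by skew-symmetry. For $n\ge l+2$ we use

$$|\langle\phi_k',\phi_j\rangle|\le\frac{4jk}{j^2-k^2}\le\frac{6k}j\qquad(j\ge2k),$$

which bounds the Frobenius norm of $Q_n\partial Q_l$ by $C2^l2^{(l-n)/2}$. Summing over $n$, and noting that $\partial^2$ commutes with $Q_n$, we obtain

$$\|v_t'\|_{(0)}\le C\|v_t\|_{(1)}\le C\|v_t\|_{(0)}^{1/2}\|v_t\|_{(2)}^{1/2},\qquad\|v_t''\|_{(0)}\le C\|v_t\|_{(2)}.$$

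For (b) it is therefore enough to find $\nu$ with $\gamma\ge1$, $N(v_t)\le\nu$ and $\|v_t\|_{(2)}\le C\gamma^2\nu$.

If $v$ is regular, so is $v_t$. Indeed, a weighted mean of the increasing sequence $j^{9/2}$ does not grow when the weights are multiplied by a positive decreasing sequence. So $\nu=\|v_t\|$ works.

Otherwise take $\nu=\|v_t\|_{(0)}$. The inequality $-\frac{\mathrm d}{\mathrm dt}\|Q_nv_t\|\ge\pi^24^n\|Q_nv_t\|$ gives $\gamma^2\nu\ge\pi^2\|v_t\|_{(2)}\ge\nu$. ■

### 4.2 The Space of Modulated Tensors

For $\rho>0$ let $U=\{z\in\mathbb C:\operatorname{dist}(z,[0,1])<\rho\}$.

**Definition 5** *A modulation class is a set $\mathcal M$ of functions that are holomorphic near $\overline U^d$ and bounded by one on $\overline U^d$. It must contain $1$ and be closed under products and under fixing one variable at a point of $\overline U$.*

*For a tensor function put $N(v)=\prod_iN(v_i)$. Let $\mathcal B$ be the closed convex hull in $L^2(\Omega)$ of*

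$$\{\lambda\Pi v:\ \lambda\in\mathbb C,\ |\lambda|\le1,\ \Pi\in\mathcal M,\ v\text{ a tensor function},\ N(v)\le1\}.$$

*We denote by $X$ the normed space with unit ball $\mathcal B$. For a bounded function $q$, we write $|q|_X$ for the norm of multiplication by $q$ on $X$.*

The set $\mathcal B$ lies in the unit ball of $L^2(\Omega)$. Since it is closed and convex, the triangle inequality in $X$ extends to series and integrals that converge in $L^2$. A bound for $|q|_X$ need only be checked on the generators of $\mathcal B$. Thus $|\Pi|_X\le1$ for $\Pi\in\mathcal M$. Lemma 4(a), applied to real and imaginary parts, gives $|\psi(x_i)|_X\le C\|\psi\|_{C^1}$.

**Lemma 6** *There is $\eta=\eta(\rho,K)$, with $\eta\to0$ as $\rho\to\infty$, such that $|\partial_i\Pi|_X\le\eta$ and $|\partial_i\partial_j\Pi|_X\le\eta$ for all $\Pi\in\mathcal M$ and all $i,j$.*

**Proof:** For $s=1,2$, Cauchy's formula reads

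$$\partial_i^s\Pi(x)=\frac{s!}{2\pi\mathrm i}\oint_{\partial U}\Pi|_{x_i=\zeta}\;\frac{\mathrm d\zeta}{(\zeta-x_i)^{s+1}}.$$

The first factor of the integrand belongs to $\mathcal M$, and the kernel is univariate. Hence $|\partial_i^s\Pi|_X\le C(1+\rho)(\rho^{-2}+\rho^{-4})$. For $i\ne j$, apply the formula in both variables. ■

Unlike the usual Cauchy estimate, this bound does not shrink the domain of holomorphy, because the kernel is absorbed into the tensor factor. It can therefore be applied any number of times.

### 4.3 Two Derivatives of the Inverse

For an operator $B=\sum q_{ij}\partial_i\partial_j+\sum q_i\partial_i+q_0$ with bounded coefficients, put

$$[B]_X:=\Big\|\big(|q_{ij}|_X\big)_{i,j}\Big\|_2+\Big(\frac1d\sum_{i=1}^d|q_i|_X^2\Big)^{1/2}+\frac{|q_0|_X}d.$$

We call $B$ *admissible* if $[B]_X<\infty$ and, in case (E), $q_{11}=\dots=q_{dd}$.

Let $\vartheta\ge0$, $\mu=\vartheta d$ and $G=(\mu-\Delta)^{-1}$, with Dirichlet conditions. By sine expansion, $G$ maps $L^2$ boundedly onto $H^2\cap H_0^1$. So $BG$ is bounded on $L^2$, possibly with a norm that depends on $d$.

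**Lemma 7** *There is $C_0=C_0(K)$ such that, for admissible $B$ and tensor functions $v$,*

$$\|BGv\|_X\le C_0[B]_XN(v).$$

*If $B$ has order at most one, $C_0$ may be replaced by $C_0(1+\vartheta)^{-1/2}$.*

**Proof:** Assume $0<N(v)<\infty$. We use the representation of [12],

$$Gv=\int_0^\infty V(t)\,\mathrm dt,\qquad V(t)=e^{-\mu t}\bigotimes_i(v_i)_t.$$

The integral over $[s,\infty)$ converges in $H^2$ for $s>0$. It equals $GV(s)$, which tends to $Gv$ in $H^2$ as $s\to0$. So $B$ may be applied under the integral.

Take $\nu_i,\gamma_i$ from Lemma 4, and put $\nu=e^{-\mu t}\prod_i\nu_i$ and $\Gamma=\sum_i\gamma_i^2\ge d$. Then $-\dot\nu=(\mu+\Gamma)\nu$, and so

$$\int_0^\infty(\mu+\Gamma)\,\nu\,\mathrm dt\le N(v). \tag{7}$$

In case (R), or if all $q_{ii}$ vanish, Lemma 4 gives

$$\|BV(t)\|_X\le C\nu\Big(\sum_{i,j}|q_{ij}|_X\gamma_i\gamma_j+\sum_i|q_i|_X\gamma_i+|q_0|_X\Big)\le C[B]_X\,\Gamma\nu,$$

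and (7) applies. Without second order terms, the last $\Gamma$ can be replaced by

$$\sqrt{d\Gamma}\le(1+\vartheta)^{-1/2}(\mu+\Gamma).$$

In case (E), the diagonal part equals $q_{11}\Delta Gv=q_{11}(\mu Gv-v)$. By (7), its norm is at most $2|q_{11}|_XN(v)$. ■

**Lemma 8** *Assume*

$$6C_0\eta\le\sqrt{1+\vartheta}. \tag{8}$$

*Then, for all admissible $B$ and all $w\in X$,*

$$\|BGw\|_X\le2C_0(1+3\eta)\,[B]_X\,\|w\|_X.$$

**Proof:** Let $\Pi\in\mathcal M$, let $v$ be a tensor function with $N(v)\le1$, and put $E=2\nabla\Pi\cdot\nabla+(\Delta\Pi)$. The product rule gives $(\mu-\Delta)(\Pi Gv)=\Pi v-EGv$. Since $\Pi Gv\in H^2\cap H_0^1$, it follows that

$$BG(\Pi v)=(B\circ\Pi)\,Gv+BG\,(EGv). \tag{9}$$

Lemma 6 gives $[E]_X\le3\eta$. By Lemma 7 and (8), $\|EGv\|_X\le1/2$.

The coefficients of $B\circ\Pi$ of order two, one and zero are

$$q_{ij}\Pi,\qquad q_j\Pi+\sum_i(q_{ij}+q_{ji})\partial_i\Pi,\qquad q_0\Pi+\sum_iq_i\partial_i\Pi+\sum_{i,j}q_{ij}\partial_i\partial_j\Pi.$$

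We estimate the derivatives of $\Pi$ by Lemma 6. The sums are then estimated by applying the matrix $(|q_{ij}|_X)$ and its transpose to $(1,\dots,1)^T$, and by the Cauchy–Schwarz inequality. This shows that $B\circ\Pi$ is admissible, with $[B\circ\Pi]_X\le(1+3\eta)[B]_X$.

Put $M=C_0(1+3\eta)[B]_X$. By (9), $BG$ maps the generators of $\mathcal B$ into $M\mathcal B+\frac12BG\mathcal B$. This set is convex and weakly compact in $L^2$, so it contains $BG\mathcal B$. By induction,

$$BG\mathcal B\subset2M\mathcal B+2^{-n}BG\mathcal B\qquad\text{for all }n.$$

Since $BG\mathcal B$ is bounded in $L^2$ and $\mathcal B$ is closed, $BG\mathcal B\subset2M\mathcal B$. ■

## 5 LOW RANK APPROXIMATION

We shall approximate $u$ by $Gw$ with $w\in X$. For this last application of $G$ we need an exponential sum of the kind used in [6, 12].

**Lemma 9** *For $0<\tau\le1$ there is a sum $\widetilde G$ of at most $C\log^2(2/\tau)$ real Kronecker products such that $\|\nabla(G-\widetilde G)w\|\le\tau d^{-1/2}\|w\|$ for all $w\in L^2(\Omega)$.*

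**Proof:** Apply the trapezoidal rule with step $h\le1$ to

$$\frac1y=\int_{\mathbb R}\exp(s-ye^s)\,\mathrm ds.$$

By Poisson summation, the relative error is at most $2\sum_{n\ge1}|\Gamma(1+2\pi\mathrm in/h)|\le Ce^{-1/h}$, where $\Gamma$ now denotes the gamma function. For $y\ge1$ we have $\sqrt y\,\exp(s-ye^s)\le Ce^{-|s|/2}$.

Take $1/h=C\log(2/\tau)$ and keep the nodes with $|s|\le C\log(2/\tau)$. The resulting exponential sum $S$ satisfies $\sqrt y\,|1/y-S(y)|\le\tau$ for $y\ge1$. Put $\widetilde G=d^{-1}S((\mu-\Delta)/d)$ and use the spectral theorem. ■

**Theorem 10 (Polynomial Data)** *Let $m\ge2$, and let $a_{ij},\beta_i,c,g$ be polynomials of degree at most $m$. Assume (2), (3) and one of (R), (E). There are $C,\delta_0>0$, depending only on $m$ and $K$, such that for all $d$ and all $0<\varepsilon\le1$*

$$r(\varepsilon)\le(2/\varepsilon)^C. \tag{10}$$

*If moreover $[A+\Delta]_\infty\le\delta_0$, then*

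$$r(\varepsilon)\le C\,\varepsilon^{-2(m-1)}\log^4(2/\varepsilon). \tag{11}$$

**Proof:** Let $\|b\|=1$, so that $N(b)=1$. Put $f=gb$ and $p=2(m-1)$.

*Step 1: the space.* Fix $\rho\ge4$ so large that (8) holds with $\vartheta=0$. Let $\mathcal M$ consist of all finite products of complex polynomials of degree at most $m$ that are bounded by $1/\Lambda$ on $\overline U^d$. This is a modulation class. Lemmata 1 and 2, with $\varphi(x)=x$, give

$$\mathcal B\subset\mathcal C_p. \tag{12}$$

Every polynomial $P$ of degree at most $m$ satisfies

$$\max_{\overline U^d}|P|\le(8\rho+5)^{2m}\|P\|_\infty. \tag{13}$$

To see this, write $z\in\overline U^d$ as $x_0+y+\mathrm iy'$, where $x_0$ is the centre of $\Omega$, and put $R=4\rho+2$. The polynomial $(s,t)\mapsto P(x_0+(sy+ty')/R)$ is bounded by $\|P\|_\infty$ on $[-1,1]^2$. Evaluate it at $(R,\mathrm iR)$, and apply in each variable Bernstein's bound $|q(\zeta)|\le(2|\zeta|+1)^m\max_{[-1,1]}|q|$.

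By (13), $P$ is $C\|P\|_\infty$ times an element of $\mathcal M$. Hence $|P|_X$ and $|\partial_iP|_X$ are at most $C\|P\|_\infty$. It follows that

$$A=-\sum_{i,j}a_{ij}\partial_i\partial_j+\sum_j\Big(\beta_j-\sum_i\partial_ia_{ij}\Big)\partial_j+c$$

is admissible, with $[A]_X\le C[A]_\infty$. With Lemma 8 we obtain

$$\|AG\|_{X\to X}\le C,\qquad\|f\|_X\le C. \tag{14}$$

*Step 2: iteration.* Equip real $H_0^1(\Omega)$ with the inner product $\langle(\mu-\Delta)\,\cdot,\cdot\rangle$. By (2), (3) and the Poincaré inequality, $GA$ has norm at most $K$ and is coercive with constant $\alpha=1/(K(1+\vartheta))$. For $\omega=\alpha/K^2$, the operator $I-\omega GA$ thus has norm at most $\theta=(1-\alpha^2/K^2)^{1/2}<1$. Put

$$w=\omega\sum_{n=0}^{k-1}(I-\omega AG)^nf.$$

Then $u-Gw=(I-\omega GA)^ku$, so $\|\nabla(u-Gw)\|\le C\theta^kd^{-1/2}$. By (14), $\|w\|_X\le C^k$. A suitable $k\le C\log(2/\varepsilon)$ gives

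$$\|\nabla(u-Gw)\|\le\frac{\varepsilon}{3\sqrt d},\qquad\|w\|_X\le M:=(2/\varepsilon)^C. \tag{15}$$

*Step 3: compression.* By (12) and Lemma 3, there is a real $\tilde w$ with $\|w-\tilde w\|\le\varepsilon/3$ and rank at most $C(M/\varepsilon)^p\log^2(2M/\varepsilon)$. We have

$$\|\nabla G(w-\tilde w)\|\le\frac{\varepsilon}{3\sqrt d},\qquad\|\tilde w\|\le M+1.$$

Apply Lemma 9 with $\tau=\varepsilon/(3M+3)$. Then $\tilde u=\widetilde G\tilde w$ satisfies (4) and has rank at most $C(M/\varepsilon)^p\log^4(2M/\varepsilon)$. This proves (10).

For (11), apply Step 1 to $B=A+\Delta$. If $\delta_0$ is small, then $\|BG\|_{X\to X}\le1/2$. Since $G=(-\Delta)^{-1}$, we have $u=Gw$ with $w=\sum_{n\ge0}(-BG)^nf$ and $\|w\|_X\le C$. Step 3 now applies with $M$ independent of $\varepsilon$. ■

**Remark 11 (Linear Systems)** *In Step 3 we may project every factor of $\tilde w$ onto the span of $\phi_1,\dots,\phi_n$. This keeps the rank bound and changes $G\tilde w$ by at most $(M+1)/(\pi n)$ in the energy norm. So $n$ of order $\sqrt d\,(2/\varepsilon)^C$ suffices, and $d^{3/2}(2/\varepsilon)^C$ numbers describe the approximant. By Céa's lemma, for this or any larger $n$, the solution of the sine Galerkin system with $n^d$ unknowns also obeys a bound of the form (10).*

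## 6 ASSUMPTIONS ON THE DATA

### 6.1 Holomorphic Data

Section 4 holds for every modulation class, so it also transfers approximation properties of smooth data to the solution. The hypothesis below is uniform analyticity with respect to the maximum norm of $\mathbb C^d$. This is stronger than a bound on each partial derivative separately.

**Theorem 12 (Holomorphic Data)** *Let $\rho>0$, and let $a_{ij},\beta_i,c,g$ be holomorphic near $\overline U^d$. Assume (2) with all maxima taken over $\overline U^d$, together with (3) and one of (R), (E). Then $r(\varepsilon)\le\exp(C\log^2(2/\varepsilon))$, where $C=C(\rho,K)$.*

**Proof:** Let $\mathcal M$ consist of all functions that are holomorphic near $\overline U^d$ and bounded by one on it. Choose $\vartheta$ so large that (8) holds. Then (14) and (15) follow as before.

Let $\varphi$ map $U$ conformally onto the unit disc and be real on $[0,1]$. Put $q=\max_{[0,1]}|\varphi|<1$. For $\Pi\in\mathcal M$, the homogeneous parts of $\Pi\circ\varphi^{-1}$ are bounded by one on the unit polydisc, by Cauchy's estimate on complex lines through the origin. Their sum $F$ up to degree $n\ge1$ satisfies $\|\Pi-F\circ\varphi\|_\infty\le Cq^n$.

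The polynomials $F_y$ of Lemma 2 are bounded by $2\cdot5^n$ on the unit polydisc. Keeping their $r$ largest coefficients and using the second inequality in (5) gives $\sigma_r(F_y)\le C^n(r+1)^{-1/(2n)}$. By Lemma 2, every element of $\mathcal B$ is within $Cq^n$ of $C^n\mathcal C_{2n}$.

Choose $n\le C\log(2/\varepsilon)$ with $CMq^n\le\varepsilon/6$. By Lemma 3, $w$ has an approximant with error $\varepsilon/3$ and rank at most $\exp(C\log^2(2/\varepsilon))$. Conclude as in Step 3. ■

### 6.2 Rough Factors and Unequal Diagonal Entries

**Example 13** *If neither (R) nor (E) is assumed, $r(\varepsilon)$ can exceed $d/4$ for a fixed $\varepsilon$ and arbitrarily large $d$. This happens already for a diagonal diffusion matrix with affine entries.*

**Proof:** Let $n=j^2$ with $j\ge2$, and $d=2n$. Denote the variables by $x,y\in(0,1)^n$. Take $g=1$ and

$$A=-\sum_{i=1}^n(1+y_i)\partial_{x_i}^2-\Delta_y,\qquad b=\Phi(y)\prod_{i=1}^n\big(\phi_1(x_i)+n^{-1/2}\phi_j(x_i)\big),$$

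where $\Phi(y)=\prod_i\phi_1(y_i)$. Then (2) and (3) hold with $K=2$, and $\|b\|^2\le e$.

Let $u_i(y)$ be the coefficient of $e_i(x)=\phi_j(x_i)\prod_{l\ne i}\phi_1(x_l)$ in the sine expansion of $u$. It solves $L_iu_i=n^{-1/2}\Phi$, where

$$L_i=\pi^2\Big((n-1)(1+y_i)+\sum_l(1+y_l)\Big)-\Delta_y\ \ge\ n.$$

Put $\psi(s)=\pi^{-2}(7/2+s)^{-1}$. Under the density $\Phi^2$, the sum $\sum_ly_l$ has mean $n/2$ and variance $\mathcal O(n)$. Hence $L_i(\psi(y_i)\Phi)=n\Phi+\mathcal O(\sqrt n)$ in $L^2$, and

$$n^{3/2}u_i=\psi(y_i)\Phi+\mathcal O(n^{-1/2}).$$

After projection onto $\Phi^\perp$, the functions $\psi(y_i)\Phi$ are orthogonal and have a common norm $\tau\in(0,1)$ independent of $n$. Thus the projection of $u$ onto $\operatorname{span}\{e_i\}\otimes\Phi^\perp$ is within $\mathcal O(n^{-3/2})$, in the Frobenius norm, of a matrix with $n$ singular values $\tau n^{-3/2}$.

For large $n$, every $\tilde u$ of rank at most $n/2$ therefore has $\|u-\tilde u\|\ge\tau/(2n)$. The Poincaré inequality gives $\|\nabla(u-\tilde u)\|\ge\pi\tau d^{-1/2}$. Since $\|b\|<\pi$, we obtain $r(\tau)>d/4$. ■

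## 7 LOWER BOUNDS

For lower bounds it suffices to add a weak potential to the Laplacian. We choose the potential with random signs and count sign patterns. By Warren's theorem [16], if $y_1,\dots,y_D$ are real polynomials of degree at most $d$ in $n\le D$ variables, then the set $\{j:y_j>0\}$ takes at most $(4edD/n)^n$ values.

**Lemma 14** *Let $2\le m\le d$, $0<\delta\le3^{-m}$, $g=1$ and $b=\bigotimes_i\phi_1$. There is a polynomial $c$ of degree $m$ with $\|c\|_\infty\le\delta d$ such that, for $A=-\Delta+c$,*

$$r(\varepsilon)\ge\frac1{C\,d\log d}\binom dm\qquad\text{whenever}\quad\varepsilon\le\frac{\delta\,3^{-m}}{400\sqrt d}.$$

*Here $C$ is absolute.*

**Proof:** It suffices to treat the largest such $\varepsilon$. Put $D=\binom dm$. For $\xi\in\{\pm1\}^D$ let

$$h_\xi=\sum_{|S|=m}\xi_S\prod_{i\in S}(1-2x_i),\qquad c=\frac{\delta\sqrt d}{2\sqrt D}\,h_\xi.$$

The maximum of $|h_\xi|$ is attained at a vertex of the cube. By Hoeffding's inequality, it exceeds $2\sqrt{dD}$ for a fraction of at most $2^{d+1}e^{-2d}\le1/2$ of all $\xi$. Call the other $\xi$ *good*. For them, $\|c\|_\infty\le\delta d$.

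Fix a good $\xi$, and put $\lambda=\pi^2d$ and $t=\delta\sqrt d/(2\lambda)$. Then

$$u=b/\lambda-z,\qquad Az=tD^{-1/2}h_\xi b.$$

The $D$ summands of $h_\xi b$ are orthogonal and have norm at most one. Thus $\|Az\|\le t$, which gives $\|z\|\le t/(8d)$ and $\|cz\|\le\delta t/8$.

For $|S|=m$, let $\Phi_S$ be the tensor function with factors $\phi_2$ on $S$ and $\phi_1$ elsewhere. It is an eigenfunction of $-\Delta$ with eigenvalue $\lambda'=\pi^2(d+3m)\le4\pi^2d$. With

$$\kappa=\langle(1-2x)\phi_1,\phi_2\rangle=\frac{32}{9\pi^2}>\frac13,$$

testing the equation for $z$ gives

$$-\lambda'\langle u,\Phi_S\rangle=t\kappa^mD^{-1/2}\xi_S-\langle cz,\Phi_S\rangle.$$

Let $\tilde u$ be real and satisfy (4), and put $y_S=-\lambda'\langle\tilde u,\Phi_S\rangle$. The Euclidean distance from $y$ to $t\kappa^mD^{-1/2}\xi$ is at most

$$\delta t/8+2\pi\varepsilon\le t\kappa^m/2.$$

Hence $y_S\xi_S\le0$ for at most $D/4$ sets $S$.

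Suppose that every good $\xi$ has such an approximant of rank at most $r$. Then $r\ge1$. The $y_S$ are polynomials of degree $d$ in the $n=2dr$ inner products of the factors of $\tilde u$ with $\phi_1$ and $\phi_2$. If $n>D$, there is nothing to prove.

Otherwise we apply Warren's theorem. A Hamming ball of radius $D/4$ has at most $2^De^{-D/8}$ points, so

$$2^{D-1}\le(4edD/n)^n\,2^De^{-D/8}.$$

With $s=D/n$ this implies $s\le8\log(8eds)$. Therefore $s\le C\log d$, which is the claim. ■

**Theorem 15 (Sharpness)** *Consider $A=-\Delta+c$, $g=1$ and $b=\bigotimes_i\phi_1$. In both statements, the dimension and the potential depend on $\varepsilon$.*

*(a) Fix $m\ge2$ and $0<\delta\le3^{-m}$. For all small $\varepsilon$ there are $d$ and a polynomial $c$ of degree $m$, with $[A+\Delta]_\infty\le\delta$, such that*

$$r(\varepsilon)\ge\frac{\varepsilon^{-2(m-1)}}{C(m,\delta)\log(1/\varepsilon)}.$$

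*(b) Fix $\rho>0$. For all small $\varepsilon$ there are $d$ and $c$, satisfying the assumptions of Theorem 12 with $K=2$, such that*

$$r(\varepsilon)\ge\exp\big(\log^2(1/\varepsilon)/C(\rho)\big).$$

**Proof:** For (a), take $d=\lfloor(\delta3^{-m}/(400\varepsilon))^2\rfloor$ in Lemma 14.

For (b), take $d=4^m$ and $\delta=3^{-m}(8\rho+5)^{-2m}$. By (13), $|c|\le d$ on $\overline U^d$. The condition on $\varepsilon$ in Lemma 14 holds for some $m\ge\log(1/\varepsilon)/C(\rho)$. Finally, $\binom dm\ge(d/m)^m\ge2^{m^2}$. ■

## 8 CONCLUSIONS

A dimension-independent Kronecker rank does not require a separable operator or coefficients of low rank. Under (2), (3) and one of (R), (E), polynomial data of fixed degree give a rank polynomial in $1/\varepsilon$. Near the Laplacian the optimal exponent is $2(m-1)$ for $m\ge2$, so the logarithmic ranks of the separable case do not survive weak coupling uniformly in $d$. For uniformly holomorphic data, the logarithm of the worst-case rank is of order $\log^2(1/\varepsilon)$.

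These are existence results, and we have not analysed the cost of computing the approximant. The exponent in (10) depends on $K$, so the bound is not robust for dominant convection. Dense diffusion matrices that are bounded only in the spectral norm are not covered.
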